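\documentclass[11pt,hidelinks]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Ext}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ebe}{\epsilon_{\mathrm{BE}}}
\newcommand{\pialg}{\pi_{\mathrm{Alg}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf\LARGE Sharp Rates for Offline Reinforcement Learning\\[3pt]
under Local Bellman Closedness}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Guarantees for offline actor-critic methods typically require approximate Bellman closedness for every soft-max policy that the actor can produce. This family grows without bound as the actor converges. We ask what can be learned when closedness holds, up to error $\nu$, only on a ball of policy parameters with fixed radius $R$. With linear function approximation, horizon $H$ and $A$ actions, existing analyses leave a suboptimality of order $H/R$, however small $\nu$ is. We show that for each fixed $A$ and small $\nu$, the minimax suboptimality with unlimited, well-covering data is of order
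\[
\frac{H}{R\,\log^{\gamma}(1/\nu)},
\qquad\text{where}\qquad
\gamma=\frac2\pi\arctan\frac{\pi}{\log(A-1)} .
\]
The upper bound is attained by a tractable actor-critic method that competes with every policy covered by the data. Its actor plays signed combinations of soft-max policies from the ball, which we prove to be valid and nearly greedy policies. The lower bound applies to all procedures, and rests on an extension of Bernstein's theorem on $|x|$ to the approximation of a maximum by cumulants. In both bounds, the exponent is set by the complex zeros of the soft-max partition function.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy has to be chosen from a fixed data set. With function approximation, representing the value functions accurately is not enough: errors can grow exponentially with the horizon even when every policy has a linear action-value function~\cite{WFK21}. The usual remedy is to require that the function class be nearly closed under Bellman backups.

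Such a requirement is weaker when it involves fewer Bellman operators. Zanette, Wainwright and Brunskill~\cite{ZWB21} showed that an actor-critic method needs it only for the evaluation operators of the actor's own soft-max policies, a condition they call \emph{Bellman restricted closedness}. Under this condition, their \textsc{Pacle} algorithm competes with every policy whose mean features are covered by the data. In this paper, we study how far the family of operators can be reduced.

\subsection{Overview and our contributions}

\paragraph{The policy radius:}
A soft-max actor starts at the uniform policy and moves outward in parameter space. With horizon $H$ and $A$ actions, its analysis reaches optimization error $\epsilon$ by allowing parameters of norm about $H\log(A)/\epsilon$. Each gain in accuracy therefore calls for a stronger assumption. Suppose instead that the features are closed up to error $\nu$ on a ball of fixed radius $R$, and that nothing is assumed about other policies. The optimal policy may lie far outside this ball, and its value function is not assumed to be linear. Stopping the actor at the boundary leaves an error term $H\log(A)/R$, even when $\nu=0$. This leads to our question: \emph{how well can one learn when Bellman closedness is known only on a fixed ball of soft-max policies?}

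\paragraph{Contributions:}
We determine the answer up to constants that depend only on $A$. It is governed by the exponent
\begin{equation}\label{eq:gamma}
\gamma:=\frac2\pi\arctan\frac{\pi}{\log(A-1)},\qquad\text{with $\gamma:=1$ when $A=2$.}
\end{equation}
For $A=3,10,100$, its values are approximately $0.86$, $0.61$ and $0.38$, and it behaves like $2/\log A$ for large $A$.

First, we give an actor-critic method that divides the term $H\log(A)/R$ by $\log^\gamma(1/\nu)$, with the same coverage requirement as \textsc{Pacle}. The idea is that closedness is preserved by affine combinations of policies, including those with negative weights. We construct a signed combination of about $k$ soft-max policies from the ball that is a probability distribution at every state. It is as close to greedy as a soft-max policy with radius of order $Rk^\gamma$.

Second, we show that no procedure does better, even with arbitrarily many adaptively chosen samples and two-dimensional features. The main step is to prove that the maximum of $A$ numbers cannot be approximated, to accuracy better than order $k^{-\gamma}$, by a linear combination of their first $k$ cumulants.

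Third, we characterize how closedness itself propagates. Multiplying the radius by $K$ turns an error $\nu$ into a worst-case error $\nu^{\Theta(K^{-1/\gamma})}$. Thus exact closedness on any ball implies exact closedness everywhere, but this implication is very unstable when there are many actions.

The exponent has a simple origin. As a function of a complex inverse temperature $z$, the partition function $\sum_a e^{zq_a}$ has no zeros with $|\arg z|<\pi\gamma/2$, whatever the scores $q\in\R^A$. A state with one good action and $A-1$ equally bad ones has partition function $1+(A-1)e^{-z}$. Its zero $\log(A-1)+i\pi$ lies on the edge of this sector.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the upper bound (Theorem~\ref{thm:upper}) and the lower bound (Theorem~\ref{thm:lower}), and compares them with earlier work. Section~\ref{sec:proofs} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:discussion} closes with a discussion. The appendices contain the proofs of the supporting results and of Theorem~\ref{thm:lower}.

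\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, let $\mathcal B(r)$ be the centered Euclidean ball of radius $r$, and set $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The letter $c$ denotes a universal constant, while $c_A$ and $C_A$ denote positive constants that depend only on $A$. Their values may change between occurrences. Complex powers use the principal branch. We put $\omega:=\pi\gamma/2$, so that $e^{\pi\cot\omega}=A-1$.

Let $\mu_a=1/A$ be the uniform distribution on $[A]$. For $q\in\R^A$, the partition function, the soft-max map and the action gaps are
\[
Z_q(z):=\sum_a\mu_ae^{zq_a},\qquad
\sigma_a(zq):=\frac{\mu_ae^{zq_a}}{Z_q(z)},\qquad
\Delta_a:=\max_{a'}q_{a'}-q_a .
\]

\section{Background and problem formulation}\label{sec:background}

Our set-up follows the paper~\cite{ZWB21}, with the policy radius made explicit.

\subsection{Markov decision processes}

We consider a Markov decision process (MDP) $M$ with horizon $H$, an arbitrary state space, action set $[A]$ with $A\ge2$, and initial state $s_1$. Stage $h$ has mean reward $r_h(s,a)$ and transition law $\mathbb P_h(\cdot\mid s,a)$. A stochastic policy $\pi=(\pi_1,\dots,\pi_H)$ has value functions $Q^\pi_h$ and $V^\pi_h$, and $\E_\pi$ denotes expectation over its trajectory $(s_h,a_h)_{h\in[H]}$. The optimal value is $V^\star_1(s_1)$. The Bellman evaluation operator is
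\[
(\T^\pi_hQ)(s,a):=r_h(s,a)+\E_{s'\sim\mathbb P_h(\cdot\mid s,a)}\sum_{a'}\pi_{h+1}(a'\mid s')\,Q(s',a').
\]
The optimality operator $\T^\star_h$ is obtained by replacing the sum with $\max_{a'}Q(s',a')$. All functions at stage $H+1$ are zero.

\subsection{Assumptions on data generation}

The data set consists of $n$ samples $(h_i,s_i,a_i,r_i,s_i^+)$, which may be collected adaptively.

\begin{assumption}[Data generation]\label{ass:data}
The triple $(h_i,s_i,a_i)$ is a function of the earlier samples and of independent randomness. Given this triple and the past, the reward $r_i$ is $1$-sub-Gaussian with mean $r_{h_i}(s_i,a_i)$, and $s_i^+$ has law $\mathbb P_{h_i}(\cdot\mid s_i,a_i)$.
\end{assumption}

We write $\mathcal I_h=\{i:h_i=h\}$ and $n_h=|\mathcal I_h|$.

\subsection{Policy and function classes}

Each stage has a known feature map $\phi_h$ of dimension at most $d$, with $\|\phi_h(s,a)\|_2\le1$. Leaving the stage implicit, we define linear functions and soft-max policies by
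\[
Q_w(s,a):=\ip{\phi_h(s,a)}{w},\qquad \pi_\theta(\cdot\mid s):=\sigma\big(Q_\theta(s,\cdot)\big).
\]
The critic searches over $w\in\mathcal B(1)$. The following condition ensures that this ball is large enough.

\begin{assumption}[Normalization]\label{ass:norm}
There is a known $B\in(0,\frac12]$ such that, at each stage, $\|Q_h^\pi\|_\infty\le B$ for all $\pi$, and $\|w\|_2\le\|Q_w\|_\infty/(2B)$ for all $w$.
\end{assumption}

By John's ellipsoid theorem, one can always arrange $B=1/(2\sqrt d)$ through a linear change of feature coordinates and a rescaling of the rewards. The Bellman equation gives $|r_h|\le2B\le1$.

\subsection{Local Bellman closedness}

The \emph{closedness error at radius $R$} and the \emph{inherent Bellman error}~\cite{ZLKB20} are
\begin{align*}
\nu_M(R)&:=\max_{h}\ \sup_{\theta\in\mathcal B(R),\,w\in\mathcal B(1)}\ \inf_{w'}\ \|Q_{w'}-\T_h^{\pi_\theta}Q_w\|_\infty,\\
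\ebe(M)&:=\max_h\ \sup_{w\in\mathcal B(1)}\ \inf_{w'}\ \|Q_{w'}-\T_h^\star Q_w\|_\infty .
\end{align*}

\begin{assumption}[Local closedness]\label{ass:local}
We have $\nu_M(R)\le\nu$ for known $R>0$ and $\nu\in[0,\frac12]$.
\end{assumption}

This is restricted closedness with the policy radius held fixed. The paper~\cite{ZWB21} also confines $w'$ to a ball. We leave it free, and Assumption~\ref{ass:norm} takes over the role of that constraint.

\section{The Extrapolated Actor-Critic}\label{sec:alg}

Our procedure, which we call \textsc{X-Pacle}, combines the critic of \textsc{Pacle} with a new actor.

\subsection{The Critic: Pessimistic Policy Evaluation}

Write $\phi_i=\phi_{h_i}(s_i,a_i)$ and $\Sigma_h=I+\sum_{i\in\mathcal I_h}\phi_i\phi_i^\top$. For a policy $\pi$, define the regression operator
\[
\mathcal R_h^\pi(w):=\Sigma_h^{-1}\sum_{i\in\mathcal I_h}\phi_i\Big[r_i+\sum_a\pi_{h+1}(a\mid s_i^+)\,Q_w(s_i^+,a)\Big].
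\]
Given pessimism parameters $\alpha_1,\dots,\alpha_H$, the critic sets $w_{H+1}=0$ and solves the second-order cone program
\begin{equation}\label{eq:critic}
\min_{w_1,\dots,w_H\in\mathcal B(1)}\ \sum_a\pi_1(a\mid s_1)Q_{w_1}(s_1,a)
\quad\text{subject to}\quad
\|w_h-\mathcal R_h^\pi(w_{h+1})\|_{\Sigma_h}\le\alpha_h\ \text{ for all $h$.}
\end{equation}
It returns a minimizer, or zero if the program is infeasible.

\subsection{The Actor: Signed Mixtures of Soft-max Policies}

Fix an integer $k\ge1$, which we call the \emph{order}. We begin with a linear rule that predicts the value of a function $f$ at an inverse temperature $\tau$ from its values on $(0,1]$. Define
\[
v_j:=1+\frac jk\quad\text{for $j\in[k]$},\qquad W(v):=v^7\prod_{j=1}^k\frac{v_j-v}{v_j+v}.
\]
For $\tau\le1$, set $\Ext_\tau[f]:=f(\tau)$. For $\tau>1$, set
\begin{equation}\label{eq:ext}
\Ext_\tau[f]:=\sum_{j=1}^k\frac{W(v_0)}{W'(v_j)\,(v_0-v_j)}\,f(v_j^{-\gamma}),\qquad\text{where } v_0:=\tau^{-1/\gamma}.
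\end{equation}

When applied to $\beta\mapsto\sigma(\beta q)$, this rule may assign negative mass to actions with a large gap. We repair this by mixing over a range of temperatures. Let
\[
b:=60\log A,\qquad L:=(k/b)^\gamma,\qquad \tau_i:=2^{-i}L,
\]
and let $i_{\max}$ be the smallest integer $i\ge0$ with $\tau_i\le1/R$. The actor's map is
\begin{equation}\label{eq:p}
p(q):=\frac{\sum_{i=0}^{i_{\max}}4^{-i}\,\Ext_{\tau_i}[\beta\mapsto\sigma(\beta q)]}{\sum_{i=0}^{i_{\max}}4^{-i}\,\Ext_{\tau_i}[1]}
\;=\;\sum_m\lambda_m\,\sigma(\beta_mq).
\end{equation}
The last sum has at most $k+i_{\max}+1$ terms, with $\beta_m\in(0,1]$ and $\sum_m\lambda_m=1$. These numbers depend only on $(A,R,k)$. The map $p$ is the gradient of the potential
\[
\Psi(q):=\sum_m\frac{\lambda_m}{\beta_m}\log Z_q(\beta_m),\qquad\text{which satisfies }\Psi(0)=0.
\]

\begin{proposition}[Signed mixtures can be nearly greedy policies]\label{prop:map}
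The denominator in equation~\eqref{eq:p} is at least $\frac12$. Moreover, $\sum_m|\lambda_m|\le22^k$ and $k^\gamma/(60e^2)\le L\le k^\gamma$. For every $q$ with $\|q\|_\infty\le R$:
\begin{enumerate}
\item[(a)] $p(q)$ is a probability vector.
\item[(b)] Both $\Psi(q)$ and $\ip{p(q)}{q}$ are at least $\max_aq_a-6\log(A)/L$.
\item[(c)] $|y^\top\nabla^2\Psi(q)\,y'|\le6L\|y\|_\infty\|y'\|_\infty$ for all $y,y'\in\R^A$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:map}.

By part (a), any $\theta=(\theta_1,\dots,\theta_H)$ with all $\theta_h\in\mathcal B(R)$ defines an \emph{extrapolated policy} $\tilde\pi_\theta$, which plays $p(Q_{\theta_h}(s,\cdot))$ in state $s$ at stage $h$. The full procedure is as follows.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: \textsc{X-Pacle}}
\begin{enumerate}
\item Set $\theta^1=0$ and $\eta=R/T$.
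\item For $t=1,\dots,T$: let $\pi^t=\tilde\pi_{\theta^t}$, let $w^t$ be the output of the critic~\eqref{eq:critic} on $\pi^t$, and set $\theta^{t+1}=\theta^t+\eta w^t$.
\item Return the policy $\pialg$ that draws $t$ uniformly from $[T]$ and then follows $\pi^t$.
\end{enumerate}
\end{minipage}}
\end{center}
Since $\|w^t_h\|_2\le1$, every iterate $\theta_h^t$ stays in $\mathcal B(R)$.

\section{Main results}\label{sec:main}

We measure coverage by the uncertainty function of the paper~\cite{ZWB21},
\[
\mathcal U(\pi;\alpha):=2\sum_{h=1}^H\alpha_h\|\bar\phi_h^\pi\|_{\Sigma_h^{-1}},
\qquad\text{where }\bar\phi_h^\pi:=\E_\pi[\phi_h(s_h,a_h)].
\]

\subsection{A guarantee for X-PACLE}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:data}--\ref{ass:local} hold. Fix $\delta\in(0,1)$ and an order $k\ge1$, and put $\bar\nu:=22^k\nu$. Run \textsc{X-Pacle} for $T\ge(Rk)^2$ rounds with
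\begin{equation}\label{eq:alpha}
\alpha_h=\frac2B+\bar\nu\sqrt{n_h}+c\sqrt{d\log\big(2nk(1+R)\big)+\log(H/\delta)}
\end{equation}
for a sufficiently large $c$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
V_1^\pi(s_1)-V_1^{\pialg}(s_1)\le\mathcal U(\pi;\alpha)+2H\bar\nu+c\,\frac{H\log A}{R\,k^\gamma}
\qquad\text{for all policies $\pi$ simultaneously.}
\end{equation}
In particular, when $\nu>0$, the choice $k=\lceil\frac17\log(1/\nu)\rceil$ gives $\bar\nu\le22\sqrt\nu$, and the last term is at most $cH\log(A)/(R\log^\gamma(1/\nu))$.
\end{theorem}

The comparator need not lie in the ball, or be a soft-max policy at all. The first two terms have the same form as for \textsc{Pacle}, with $\bar\nu$ in place of $\nu$. The last term is the price of locality, and it is not multiplied by the dimension or by any coverage coefficient. When $\nu=0$, the order can be increased freely, so that locality has only a logarithmic statistical cost.

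The proof uses the uniform distribution only through the inequality $\mu_a\ge1/A$. The theorem therefore also covers a ball of policies $\pi_\theta\propto\pi^0e^{Q_\theta}$ around any known policy $\pi^0$, such as a logging policy. In that case, $A\ge2$ stands for any number such that $\pi^0\ge1/A$ everywhere.

\subsection{A lower bound}

We now show that the last term in the bound~\eqref{eq:upper} has the correct dependence on $H$, $R$ and $\nu$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $A\ge2$, $H\ge4$, $B\in(0,\frac1{16}]$, $R\ge\frac1{16B}$, $\nu\in(0,\frac12]$ and $n\ge1$. There is a finite class $\mathcal M$ of MDPs, sharing features of dimension at most two and satisfying Assumptions~\ref{ass:norm} and~\ref{ass:local}, with the following property. For any scheme that collects $n$ samples as in Assumption~\ref{ass:data}, and any estimated policy $\widehat\pi$, possibly randomized and history dependent,
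\begin{equation}\label{eq:lower}
\max_{M\in\mathcal M}\E_M\big[V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\big]\ge c_A\min\Big\{B,\ \frac{H}{R\log^\gamma(1/\nu)}\Big\}.
\end{equation}
Moreover, if $2H$ divides $n$, then some non-adaptive scheme with $n_h=n/H$ achieves
\begin{equation}\label{eq:cover}
\|\bar\phi^\pi_h\|_{\Sigma_h^{-1}}\le\sqrt{2/n_h}\qquad\text{for all $h$ and all $\pi$.}
\end{equation}
\end{theorem}

To compare the two theorems, consider data with $n_h=n/H$ that satisfy the coverage condition~\eqref{eq:cover}, and let $n\to\infty$ with $\delta=1/n$. The first two terms in the bound~\eqref{eq:upper} are then of order at most $H\sqrt\nu$, and every policy is $2B$-optimal. Hence, for each fixed $A$, the right side of the bound~\eqref{eq:lower} is the exact order of the limiting minimax error throughout the range $1\le\frac1{16B}\le R\le\nu^{-1/3}$.

\subsection{How closedness propagates}

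The same arguments give a structural statement that does not involve data.

\begin{corollary}\label{cor:prop}
Suppose that Assumptions~\ref{ass:norm} and~\ref{ass:local} hold with $\nu>0$. Then for all $K\ge1$,
\begin{equation}\label{eq:prop}
\nu_M(KR)\le cA^2\,\nu^{K^{-1/\gamma}/14}
\qquad\text{and}\qquad
\ebe(M)\le22\sqrt\nu+\frac{c\log A}{R\log^\gamma(1/\nu)} .
\end{equation}
Conversely, fix $A\ge2$ and $R,K\ge1$. For all sufficiently small $\nu$, some MDP satisfying these assumptions has
\[
\nu_M(KR)\ge\nu^{C_AK^{-1/\gamma}}
\qquad\text{and}\qquad
\ebe(M)\ge\frac{c_A}{R\log^\gamma(1/\nu)} .
\]
\end{corollary}
\noindent The proof is in Appendix~\ref{app:cor}.

Letting $\nu\to0$ shows that exact closedness on any ball implies zero inherent Bellman error. The corollary also explains why we change the actor. To obtain the last term in the bound~\eqref{eq:upper}, an ordinary soft-max actor would need $K$ of order $\log^\gamma(1/\nu)$. At that radius, the first bound in~\eqref{eq:prop} no longer tends to zero with $\nu$.

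\subsection{Comparison to related work}

The closest work is the paper~\cite{ZWB21}, from which we take the critic and its analysis. There the actor contributes an error of order $H\{\log(A)/(\eta T)+\eta\}$, and closedness is used up to radius $\eta T$. Under Assumption~\ref{ass:local}, this contribution cannot be made smaller than $H\log(A)/R$. Analyses for general function classes~\cite{XCJ21,CXJA22,NA23} likewise impose closedness on all policies available to the actor. To our knowledge, Theorem~\ref{thm:upper} is the first guarantee under local closedness whose limiting error vanishes with $\nu$, and Theorem~\ref{thm:lower} is the first lower bound for this setting.

Golowich and Moitra~\cite{GM24} work with the inherent Bellman error. They prove that the optimal suboptimality under single-policy coverage scales as $\sqrt{\ebe}$, and that $\ebe=0$ does not imply soft-max closedness. Corollary~\ref{cor:prop} quantifies the opposite implication. Combining their guarantee with our sharp bound on $\ebe$ would give only the exponent $\gamma/2$. The idea of redesigning the actor, so that its policies inherit closedness through a linear operation, comes from their paper. Their operation is Gaussian smoothing and differentiation, whereas ours is extrapolation in the temperature.

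Appendix~\ref{app:lit} discusses further work, including the sources of our analytic tools.

\section{Proofs}\label{sec:proofs}

This section proves Theorem~\ref{thm:upper}. We first show that the critic remains valid for extrapolated policies. We then analyze the actor, and finally combine the two guarantees.

\subsection{Critic's Analysis}

Since $\T_h^\pi$ is affine in $\pi$ and $\sum_m\lambda_m=1$, we have
\[
\T_h^{\tilde\pi_\theta}Q_w=\sum_m\lambda_m\,\T_h^{\pi_{\beta_m\theta}}Q_w .
\]
Every policy on the right lies in the ball of radius $R$. By Assumption~\ref{ass:local} and Proposition~\ref{prop:map}, for each extrapolated policy $\pi$ and each $w\in\mathcal B(1)$, there is thus a vector $\mathcal P_h^\pi(w)$ such that
\begin{equation}\label{eq:closed}
\|Q_{\mathcal P^\pi_h(w)}-\T_h^\pi Q_w\|_\infty\le22^k\nu=\bar\nu .
\end{equation}
If $H\bar\nu>B$, then the bound~\eqref{eq:upper} is trivial. We assume for the rest of the proof that $H\bar\nu\le B$.

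Let $\mathcal G$ be the event that $\|\mathcal R_h^\pi(w)-\mathcal P_h^\pi(w)\|_{\Sigma_h}\le\alpha_h$ for all stages $h$, all $w\in\mathcal B(1)$ and all extrapolated policies $\pi$.

\begin{lemma}\label{lem:good}
With the choice~\eqref{eq:alpha}, the event $\mathcal G$ has probability at least $1-\delta$.
\end{lemma}

Write $Q_h^t:=Q_{w_h^t}$ and $V_h^t(s):=\sum_a\pi_h^t(a\mid s)Q_h^t(s,a)$ for the critic's estimates in round $t$.

\begin{proposition}\label{prop:critic}
On the event $\mathcal G$, the following hold in every round $t$:
\begin{enumerate}
\item[(a)] The program~\eqref{eq:critic} is feasible, and $V_1^t(s_1)\le V_1^{\pi^t}(s_1)+H\bar\nu$.
\item[(b)] For every policy $\pi$, we have $\sum_h\E_\pi\big[(\T_h^{\pi^t}Q_{h+1}^t-Q_h^t)(s_h,a_h)\big]\le\mathcal U(\pi;\alpha)+H\bar\nu$.
\end{enumerate}
\end{proposition}
\noindent Both results are proved in Appendix~\ref{app:critic}, by the arguments of the paper~\cite{ZWB21}.

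\subsection{Actor's Analysis}

Proposition~\ref{prop:map} rests on two lemmas. The first controls the soft-max map at complex temperatures.

\begin{lemma}[Zero-free sector]\label{lem:sector}
Let $q\in\R^A$.
\begin{enumerate}
\item[(a)] If $\max_aq_a=0$ and $|\arg z|<\omega$, then $|Z_q(z)|\ge(1-|\arg z|/\omega)/(4A^2)$.
\item[(b)] If $z=v^{-\gamma}$ with $\Re v\ge1/k$, and $Y:=k|v|$, then $|z|\le k^\gamma$ and
\[
|\sigma_a(zq)|\le7A^2\mu_a\,Y\exp(-k^\gamma\Delta_a/Y^2).
\]
\end{enumerate}
\end{lemma}

The substitution $z=v^{-\gamma}$ identifies the sector with a half-plane. The second lemma shows that $k$ nodes suffice to extrapolate in this half-plane down to $v$ of order $1/k$, which corresponds to $z$ of order $k^\gamma$.

\begin{lemma}[Extrapolation]\label{lem:ext}
For every $\tau>0$, the absolute values of the coefficients of $\Ext_\tau$ sum to at most $22^k/4$. Suppose that $f$ is analytic on $\{|\arg z|<\omega\}$, and that $|f(v^{-\gamma})|\le F\,(k|v|)^5$ whenever $\Re v\ge1/k$. If $u:=k\tau^{-1/\gamma}\ge2$, then
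\[
|f(\tau)-\Ext_\tau[f]|\le2F\,u^7e^{-u}.
\]
\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:actor}.

The actor's regret follows from Proposition~\ref{prop:map} by a standard potential argument (see, e.g.,~\cite{ALST14}). Convexity of $\Psi$ is not needed.

\begin{proposition}\label{prop:actor}
If $T\ge(Rk)^2$, then for all $(h,s,a)$,
\[
\frac1T\sum_{t=1}^T\big\{Q_h^t(s,a)-V_h^t(s)\big\}\le\frac{11\log A}{RL}.
\]
\end{proposition}

\begin{proof}
Let $q^t=Q_{\theta_h^t}(s,\cdot)$. Then $q^1=0$ and $q^{t+1}=q^t+\eta Q_h^t(s,\cdot)$, with $\|Q_h^t\|_\infty\le1$. Proposition~\ref{prop:map}(c) and Taylor's theorem give $\Psi(q^{t+1})-\Psi(q^t)\le\eta V_h^t(s)+3L\eta^2$. Summing over $t$ and using part (b), we find that
\[
\eta\sum_{t=1}^TQ_h^t(s,a)-\frac{6\log A}{L}\le\Psi(q^{T+1})\le\eta\sum_{t=1}^TV_h^t(s)+3L\eta^2T .
\]
Now divide by $\eta T=R$. Since $T\ge(RL)^2$, we have $3LR/T\le3/(RL)\le5\log(A)/(RL)$.
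\end{proof}

\subsection{Combining the pieces}

For any policy $\pi$ and round $t$, telescoping along the trajectory of $\pi$ gives
\[
V_1^\pi(s_1)-V_1^t(s_1)=\sum_{h=1}^H\E_\pi\big[(\T_h^{\pi^t}Q^t_{h+1}-Q_h^t)(s_h,a_h)\big]+\sum_{h=1}^H\E_\pi\big[Q_h^t(s_h,a_h)-V_h^t(s_h)\big].
\]
We average this identity over $t$. On the event $\mathcal G$, Proposition~\ref{prop:critic}(b) bounds the first sum, and Proposition~\ref{prop:actor} bounds the second. Together with Proposition~\ref{prop:critic}(a), this yields
\[
V_1^\pi(s_1)-\frac1T\sum_{t=1}^TV_1^{\pi^t}(s_1)\le\mathcal U(\pi;\alpha)+2H\bar\nu+\frac{11H\log A}{RL}.
\]
The bound~\eqref{eq:upper} follows from Lemma~\ref{lem:good} and $L\ge k^\gamma/(60e^2)$. The last claim of the theorem holds because $\frac17\log22<\frac12$. \qed

\section{Discussion}\label{sec:discussion}

We have determined how much Bellman closedness near the uniform policy is worth for offline learning. When it is exact, it is as good as closedness for all soft-max policies. When it is approximate, it extends the effective radius by a factor of order $\log^\gamma(1/\nu)$ and no more. This factor grows very slowly if there are many actions. A representation that is fitted or tested only at high temperatures may therefore be inadequate for near-greedy policies, even when its measured error is tiny.

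Our results concern rates. The numerical constants in the upper bound are large, and the constant $c_A$ in the lower bound comes from a compactness argument. It remains open to obtain matching bounds when $A$ grows with $1/\nu$. We also do not know whether the secondary error $\bar\nu$ can be reduced to order $\nu$. Finally, the same question can be posed for other families of smoothed policies, which may have different exponents.

\appendix

\section{Additional Literature}\label{app:lit}

Closedness under all policies essentially forces a linear MDP~\cite{JYWJ20}. Zero inherent Bellman error is weaker, and was recently shown to permit efficient online learning~\cite{Fan26}. Closedness can be avoided when the data are complete trajectories and all policies have linear action values~\cite{TWS24,Zhe26}. That assumption is global in the policy, and it fails in our hard instances.

The study of partition functions through their complex zeros goes back to Yang and Lee~\cite{YL52} and Fisher~\cite{Fis65}. Barvinok~\cite{Bar16} uses zero-free regions to extrapolate them. Lemma~\ref{lem:sector}(a) is an elementary fact of this type. The loss of accuracy in analytic continuation is studied in the papers~\cite{DT19,Tre20}, and the rule~\eqref{eq:ext} is an instance of classical rational interpolation~\cite{Wal35}. Bach~\cite{Bac20} applies Richardson extrapolation to the smoothing parameter in convex optimization. Our setting additionally requires the extrapolant to be a probability vector for all score vectors in a cube.

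Deriving hard priors from best approximation by duality is a standard device~\cite{LNS99,CL11}. For two actions, our approximation problem is that of Bernstein~\cite{Ber14}. Lemma~\ref{lem:markov} is modeled on Szeg\H{o}'s Markov inequality at a corner~\cite{Sze25}, with the difference that we control only sums of a polynomial's values over zero sets.

\section{Proofs for the critic}\label{app:critic}

\subsection{Proof of Lemma~\ref{lem:good}}

Fix a stage $h$, an extrapolated policy $\pi$ with parameter $\theta$ at stage $h+1$, and $w\in\mathcal B(1)$. Write $V_{\theta,w}(s)=\ip{p(Q_\theta(s,\cdot))}{Q_w(s,\cdot)}$. For $i\in\mathcal I_h$, define
\[
\xi_i:=r_i+V_{\theta,w}(s_i^+)-(\T_h^\pi Q_w)(s_i,a_i),\qquad
\epsilon_i:=(\T_h^\pi Q_w-Q_{\mathcal P_h^\pi(w)})(s_i,a_i).
\]
The definition of $\Sigma_h$ gives
\[
\mathcal R_h^\pi(w)-\mathcal P_h^\pi(w)=\Sigma_h^{-1}\Big[-\mathcal P_h^\pi(w)+\sum_{i\in\mathcal I_h}\phi_i\epsilon_i+\sum_{i\in\mathcal I_h}\phi_i\xi_i\Big].
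\]
We bound each of the three terms in brackets in the $\Sigma_h^{-1}$-norm. We use the inequality $\|\sum_i\phi_iy_i\|_{\Sigma_h^{-1}}\le\|y\|_2$, which holds because $\sum_i\phi_i\phi_i^\top\preceq\Sigma_h$.

\paragraph{Regularization and approximation errors:}
By the bound~\eqref{eq:closed}, we have $\|Q_{\mathcal P_h^\pi(w)}\|_\infty\le2B+1+\bar\nu\le5/2$. Assumption~\ref{ass:norm} then bounds the first term by $2/B$. The second term is at most $\bar\nu\sqrt{n_h}$.

\paragraph{Statistical error:}
Since $|V_{\theta,w}|\le1$, each $\xi_i$ is conditionally centered and $2$-sub-Gaussian. For such noise and predictable features, Theorem~1 of the paper~\cite{APS11} states that with probability at least $1-\delta'$,
\[
\Big\|\sum_{i\in\mathcal I_h}\phi_i\xi_i\Big\|^2_{\Sigma_h^{-1}}\le8\log\frac{\sqrt{\det\Sigma_h}}{\delta'} .
\]
Here $\det\Sigma_h\le(1+n)^d$. By Proposition~\ref{prop:map}(c) and $L\le k$, we have
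\[
\|V_{\theta,w}-V_{\theta',w'}\|_\infty\le\|w-w'\|_2+6k\|\theta-\theta'\|_2 .
\]
Take a $\frac1n$-net of $\mathcal B(1)$ and a $\frac1{6kn}$-net of $\mathcal B(R)$, with at most $(3n)^d(1+12knR)^d$ pairs in total. Moving to the nearest pair changes each $\xi_i$ by at most $4/n$, and hence changes the third term by at most $4$. A union bound over the pairs and the stages completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:critic}}

For part (a), set $\widehat w_{H+1}=0$ and $\widehat w_h=\mathcal P_h^{\pi^t}(\widehat w_{h+1})$. The evaluation operator is non-expansive in the sup-norm. Backward induction with the bound~\eqref{eq:closed} therefore gives
\[
\|Q_{\widehat w_h}-Q_h^{\pi^t}\|_\infty\le(H-h+1)\bar\nu\le B .
\]
At each step, this implies $\|Q_{\widehat w_h}\|_\infty\le2B$. Hence $\widehat w_h\in\mathcal B(1)$ by Assumption~\ref{ass:norm}, and the induction continues. On the event $\mathcal G$, the sequence $\widehat w$ is feasible for the program~\eqref{eq:critic}. Its objective value is at most $V_1^{\pi^t}(s_1)+H\bar\nu$, which proves the claim.

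For part (b), let $y_h=\mathcal P_h^{\pi^t}(w_{h+1}^t)-w_h^t$. Feasibility of $w^t$ and the event $\mathcal G$ give $\|y_h\|_{\Sigma_h}\le2\alpha_h$. By the bound~\eqref{eq:closed} and the Cauchy--Schwarz inequality, the $h$-th summand is at most
\[
\ip{\bar\phi_h^\pi}{y_h}+\bar\nu\le2\alpha_h\|\bar\phi_h^\pi\|_{\Sigma_h^{-1}}+\bar\nu .
\]
Summing over $h$ proves the claim. \qed

\section{Proofs for the actor}\label{app:actor}

\subsection{Proof of Lemma~\ref{lem:sector}}

\paragraph{Part (a):}
By conjugation and continuity, we may assume that $\psi:=\arg z\in(0,\omega)$. Put $\chi=(\psi+\omega)/2$. The function $u\mapsto e^{-u\cot\chi}\sin(u+\chi)$ has derivative $-e^{-u\cot\chi}\sin(u)/\sin\chi$. Its minimum over $u\ge0$ is therefore attained at $u=\pi$, and equals $-e^{-\pi\cot\chi}\sin\chi$. Taking $u=-q_a\Im z\ge0$ and using $\cot\psi\ge\cot\chi$, we obtain
\[
\Im\big(e^{i\chi}\,\overline{e^{zq_a}}\big)=e^{-u\cot\psi}\sin(u+\chi)\ge-e^{-\pi\cot\chi}\sin\chi .
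\]
For a maximizing action, which has weight at least $1/A$, the left side equals $\sin\chi$. Averaging over $a$ gives
\[
|Z_q(z)|\ge\frac{\sin\chi}{A}\Big[1-(A-1)e^{-\pi\cot\chi}\Big]=\frac{\sin\chi}{A}\Big[1-e^{-\pi(\cot\chi-\cot\omega)}\Big].
\]
Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we have
\[
\pi(\cot\chi-\cot\omega)=\frac{\pi\sin(\omega-\chi)}{\sin\chi\,\sin\omega}\ge\frac{1-\psi/\omega}{\sin\chi}.
\]
The inequality $1-e^{-x}\ge\frac12\min\{x,1\}$ now yields $|Z_q(z)|\ge\frac1{2A}\min\{1-\psi/\omega,\ \sin\chi\}$. Finally, $\sin\chi\ge\sin(\omega/2)\ge\gamma/2\ge1/(2A)$, where the last step follows from $\arctan x\ge\frac\pi4\min\{x,1\}$.

\paragraph{Part (b):}
We have $Y\ge1$ and $\cos(\arg v)\ge1/Y$. Consequently,
\[
1-\frac{|\arg z|}{\omega}=1-\frac2\pi|\arg v|\ge\frac2\pi\cos(\arg v)\ge\frac2{\pi Y}.
\]
Since $\gamma\le1$, we also have $k^\gamma/Y\le|z|\le k^\gamma$ and $\Re z\ge|z|\cos(\arg v)\ge k^\gamma/Y^2$. The map $\sigma$ is unchanged when $q$ is shifted to have maximum zero. Part (a) and $2\pi\le7$ then give the claim. \qed

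\subsection{Proof of Lemma~\ref{lem:ext}}

Both claims are trivial for $\tau\le1$. Let $\tau>1$, so that $v_0<1<v_j\le2$.

\paragraph{Coefficients:}
From the definition of $W$, we have $|W(v_0)|/|v_0-v_j|\le1$ and
\[
|W'(v_j)|=\frac{v_j^7}{2v_j}\prod_{l\in[k]\setminus\{j\}}\frac{|l-j|/k}{v_l+v_j}\ge\frac{(j-1)!\,(k-j)!}{2(4k)^{k-1}} .
\]
By the binomial theorem and $k!\ge(k/e)^k$, the absolute values of the coefficients sum to at most $2(8k)^{k-1}/(k-1)!\le(8e)^k/4\le22^k/4$.

\paragraph{Error:}
Consider the function
\[
v\mapsto f(v^{-\gamma})\,\frac{W(v_0)}{W(v)\,(v-v_0)}
\]
on the half-plane $\Re v\ge1/k$. It is $O(|v|^{-3})$ at infinity. Its only singularities are at $v_0,v_1,\dots,v_k$, and its residues sum to $f(\tau)-\Ext_\tau[f]$. We bound this sum by integrating along the boundary line $kv=1+iy$.

The inequality $\frac{1-x}{1+x}\le e^{-2x}$ gives $|W(v_0)|\le v_0^7e^{-kv_0}$, where $kv_0=u$. On the line, we have
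\[
\prod_{j=1}^k\Big|\frac{v_j+v}{v_j-v}\Big|\le\prod_{j=1}^k\frac{k+j+1}{k+j-1}=\frac{2k(2k+1)}{k(k+1)}\le4 .
\]
Thus $|W(v_0)/W(v)|\le4u^7e^{-u}|1+iy|^{-7}$. Also, $|dv|/|v-v_0|=dy/|1+iy-u|\le dy$, because $u\ge2$. The residue theorem gives
\[
|f(\tau)-\Ext_\tau[f]|\le\frac{4Fu^7e^{-u}}{2\pi}\int_{\R}\frac{dy}{1+y^2}=2Fu^7e^{-u},
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:map}}\label{app:map}

We have $1\le b\le60(A-1)$ and $\gamma\log(A-1)\le2$. Hence $1\le b^\gamma\le60e^2$, which gives the bounds on $L$. Put $\varepsilon:=b^7e^{-b}$. The quantity $A^4b\varepsilon=(60\log A)^8A^{-56}$ is decreasing for $A\ge2$, and evaluating it at $A=2$ shows that
\begin{equation}\label{eq:eps}
A^4b\,\varepsilon\le10^{-3}.
\end{equation}
Each $\tau_i$ satisfies $k\tau_i^{-1/\gamma}\ge b\ge7$, and $u^7e^{-u}$ is decreasing for $u\ge7$. So Lemma~\ref{lem:ext} applies at every $\tau_i$, with error at most $2F\varepsilon$.

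\paragraph{Part (a):}
Let $\tilde p(q)$ be the numerator in equation~\eqref{eq:p}. We compare it with the positive mixture $\bar p(q):=\sum_{i\le i_{\max}}4^{-i}\sigma(\tau_iq)$.

Fix an action $a$, and let $i$ be the smallest index with $\tau_i\Delta_a\le2$. Since $\Delta_a\le2R$, we have $i\le i_{\max}$. Then $\sigma_a(\tau_iq)\ge e^{-2}\mu_a$. Moreover, either $i=0$ or $2^{-i}L\Delta_a>1$. In both cases,
\[
\bar p_a(q)\ge\frac{\mu_a}{8(1+L\Delta_a)^2}.
\]
On the other hand, combining Lemma~\ref{lem:sector}(b) with $e^{-x}\le2(1+x)^{-2}$ and $L\le k^\gamma$ gives
\[
|\sigma_a(zq)|\le\frac{14A^2\mu_a\,Y^5}{(1+L\Delta_a)^2}.
\]
By Lemma~\ref{lem:ext} and the bound~\eqref{eq:eps}, it follows that
\[
|\tilde p_a(q)-\bar p_a(q)|\le\frac43\cdot\frac{28A^2\varepsilon\,\mu_a}{(1+L\Delta_a)^2}\le\frac12\,\bar p_a(q).
\]
The denominator in equation~\eqref{eq:p} equals $\sum_a\tilde p_a(q)$, and so is at least $\frac12$. Therefore $p(q)$ is a probability vector, and
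\begin{equation}\label{eq:dominate}
p_a(q)\le3\,\bar p_a(q)\qquad\text{for all $a$.}
\end{equation}
Lemma~\ref{lem:ext} also gives $\sum_m|\lambda_m|\le2\cdot\frac43\cdot\frac{22^k}4\le22^k$.

\paragraph{Part (b):}
The function $\tau\mapsto\log Z_q(\tau)$ is convex, vanishes at zero, and has derivative $\ip{\sigma(\tau q)}{q}$. Hence for $\tau>0$,
\[
\sum_a\sigma_a(\tau q)\Delta_a\le\int_0^1\sum_a\sigma_a(x\tau q)\Delta_a\,dx=\max_aq_a-\frac{\log Z_q(\tau)}\tau\le\frac{\log A}\tau .
\]
The two quantities that we need to bound are
\[
\max_aq_a-\ip{p(q)}q=\sum_ap_a(q)\Delta_a
\qquad\text{and}\qquad
\max_aq_a-\Psi(q)=\int_0^1\sum_ap_a(xq)\Delta_a\,dx .
\]
By the bound~\eqref{eq:dominate}, each is at most $3\sum_i4^{-i}\log(A)/\tau_i\le6\log(A)/L$.

\paragraph{Part (c):}
Let $\|y\|_\infty,\|y'\|_\infty\le1$. The derivative of $q\mapsto\ip{\sigma(zq)}y$ in the direction $y'$ is
\[
f(z)=z\Big\{\sum_a\sigma_a(zq)y_ay'_a-\sum_a\sigma_a(zq)y_a\sum_a\sigma_a(zq)y'_a\Big\}.
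\]
For real $z$, the braces contain a covariance, so that $|f(\tau_i)|\le L$. Lemma~\ref{lem:sector}(b) gives $|f(v^{-\gamma})|\le56A^4k^\gamma Y^2\le56A^4bL\,Y^5$. By Lemma~\ref{lem:ext} and the bound~\eqref{eq:eps}, we conclude that $|\Ext_{\tau_i}[f]|\le2L$. Thus $|y^\top\nabla^2\Psi(q)y'|\le2\cdot\frac43\cdot2L\le6L$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Soft-max policies of bounded radius are sensitive only to the first few cumulants of a state's action features. We exploit this by building two distributions over states that agree in these cumulants, but differ in the value of the best action.

For $x\in\R^A$, define the cumulants $\kappa_j(x)$ through the expansion
\begin{equation}\label{eq:cumulants}
\ip{\sigma(zx)}{x}=\frac{Z_x'(z)}{Z_x(z)}=\sum_{j\ge1}\frac{\kappa_j(x)}{(j-1)!}\,z^{j-1}.
\end{equation}
Each $\kappa_j$ is a homogeneous polynomial of degree $j$. The first is the mean of the entries of $x$, and the others are unchanged when a constant is added to all entries. If $\|x\|_\infty\le1$ and $|z|\le\frac12$, then $|Z_x(z)-1|\le\sqrt e-1<\frac23$, and so $|Z_x'/Z_x|\le5$. Cauchy's estimate and homogeneity give
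\begin{equation}\label{eq:cauchy}
\frac{|\kappa_j(x)|}{(j-1)!}\le5\cdot2^{j-1}\|x\|_\infty^j\qquad\text{for all $x$.}
\end{equation}
Let $g(x):=\max_ax_a-\kappa_1(x)$. Let $e_k$ be the sup-norm distance, on the cube $[-1,0]^A$, from $g$ to the span of $\{1,\kappa_2,\dots,\kappa_k\}$.

\begin{proposition}[Approximating a maximum by cumulants]\label{prop:bernstein}
For all $k\ge2$, we have $e_k\ge c_Ak^{-\gamma}$.
\end{proposition}
\noindent We first deduce the theorem, and then prove this claim in Section~\ref{app:bernstein}.

\subsection{MDP class and data collection}\label{app:class}

Set $k=\lceil\log_2(2/\nu)\rceil$, so that $2\le k\le5\log(1/\nu)$. By the Hahn--Banach theorem, there is a signed measure on $[-1,0]^A$ of total variation one that annihilates $1,\kappa_2,\dots,\kappa_k$ and integrates $g$ to $e_k$. Write it as half the difference of two probability measures. By Carath\'eodory's theorem, we may replace each by a finitely supported one with the same expectations of $g,\kappa_2,\dots,\kappa_k$. The two expectations of $g$ differ by $2e_k\le1$.

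Let $\mathbb Q_+$ and $\mathbb Q_-$ be the images of these measures under the respective maps
\[
x\mapsto\frac{x-(\max_ax_a)\mathbf 1}{4R}
\qquad\text{and}\qquad
x\mapsto\frac{x-(\max_ax_a+2e_k)\mathbf 1}{4R}.
\]
Both are supported on $[-8B,0]^A$, because $1/(2R)\le8B$. They agree in the expectations of $\kappa_1,\dots,\kappa_k$, since the shift by $2e_k$ equalizes the means. However, the largest entry of $x$ is always $0$ under $\mathbb Q_+$, and always $-e_k/(2R)$ under $\mathbb Q_-$.

Up to a shift, each vector in their supports has sup-norm at most $1/(4R)$. Since $R\ge1$, equations~\eqref{eq:cumulants} and~\eqref{eq:cauchy} imply that for $|z|\le R$,
\begin{equation}\label{eq:match}
\big|\E_{\mathbb Q_+}\ip{\sigma(zx)}x-\E_{\mathbb Q_-}\ip{\sigma(zx)}x\big|\le\frac{10}{4R}\sum_{j>k}2^{-(j-1)}\le5\cdot2^{-k}.
\end{equation}

Let $m=\lfloor H/2\rfloor-1\ge H/5$. Every stage contains an absorbing \emph{dead} state with zero features and zero reward. The remaining states are as follows.
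\begin{description}
\item[Menus (stages $1,3,\dots,2m+1$):] The states are the vectors $x$ in the supports of $\mathbb Q_\pm$, together with $x=0$ and $x^\circ=(0,-8B,\dots,-8B)$. The initial state is $x=0$. The features are $\phi(x,a)=(1,x_a)/\sqrt2$. Action $a$ leads to the dead state with probability $|x_a|/(8B)$, and otherwise to a uniformly random live state of the next stage.
\item[Gates (stages $2,4,\dots,2m$):] There are $2n$ live states per stage, and all of their actions have the scalar feature $1$. Each of these states has one \emph{hidden action}, which leads to a menu drawn from $\mathbb Q_+$. Every other action leads to a menu drawn from $\mathbb Q_-$.
\item[Final stages ($2m+2\le h\le H$):] There is one live state, with scalar feature $1$. It persists until stage $H$, where it pays reward $B$. There are no other rewards.
\end{description}
The class $\mathcal M$ contains one MDP for each assignment of the hidden actions.

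\paragraph{Normalization:}
All action values lie in $[0,B]$. At stages with scalar features, $\|Q_w\|_\infty=|w|$. At a menu stage, suppose that $\|Q_w\|_\infty\le2B$. Evaluating $Q_w$ at $x^\circ$ gives $|w_1|\le2\sqrt2B$ and $|w_2|\le1/\sqrt2$, so that $\|w\|_2\le1$. This verifies Assumption~\ref{ass:norm}.

\paragraph{Closedness:}
At a menu, the backup of $Q_w$ is $(1+x_a/(8B))w$, which is exactly linear. Backups at the final stages are also exactly linear. At a gate, the backup takes one of the two values
\[
\tfrac1{\sqrt2}\Big(w_1+w_2\,\E_{\mathbb Q_\pm}\ip{\sigma(\theta_2x/\sqrt2)}x\Big).
\]
By the bound~\eqref{eq:match}, for $\theta\in\mathcal B(R)$ and $w\in\mathcal B(1)$, both values are within $2^{1-k}\le\nu$ of their midpoint. This verifies Assumption~\ref{ass:local}.

\paragraph{Data collection:}
To obtain the coverage condition~\eqref{eq:cover}, sample the first two actions at $x^\circ$ equally often at each menu stage, and sample a live state at every other stage. A feature that is sampled at least $n_h/2$ times has $\Sigma_h^{-1}$-norm at most $\sqrt{2/n_h}$. Every mean feature lies in the convex hull of zero and the sampled features, so the condition holds.

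\subsection{Main argument}

The policy that plays the hidden action at each gate and a maximizing action at each menu never dies. Hence $V_1^\star(s_1)=B$.

Draw the hidden actions independently and uniformly, and condition on the data. The likelihood does not involve the hidden actions of unsampled gates, so these remain independent and uniform. Now run $\widehat\pi$, and suppose that it enters a gate stage alive. With probability at least $\frac12$, it lands on an unsampled gate. The hidden action there is independent of the episode so far, and so is missed with probability at least $\frac12$. After a miss, every action at the next menu leads to the dead state with probability at least $\epsilon:=e_k/(16BR)$.

The policy therefore survives all $m$ gates and the menus following them with probability at most $(1-\epsilon/4)^m$. Its average suboptimality is at least
\[
B\big(1-e^{-m\epsilon/4}\big)\ge\frac B2\min\Big\{1,\frac{m\epsilon}4\Big\}\ge\min\Big\{\frac B2,\ \frac{He_k}{640R}\Big\}.
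\]
Proposition~\ref{prop:bernstein} and $k\le5\log(1/\nu)$ give the bound~\eqref{eq:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:bernstein}}\label{app:bernstein}

First suppose that $A=2$. At $x=(0,-u)$, we have $g(x)=u/2$. For $j\ge2$, the cumulant $\kappa_j(x)$ vanishes when $j$ is odd, and is a multiple of $u^j$ when $j$ is even. The claim then follows from Bernstein's theorem~\cite{Ber14}, which states that every polynomial of degree at most $k$ has sup-norm distance at least $c/k$ from $|u|$ on $[-1,1]$.

From now on, let $A\ge3$, so that $\omega<\pi/2$. Define the double sector
\[
S:=\{u\in\mathbb C:\ |\Im u|\ge|\Re u|\tan\omega\}.
\]
Its nonzero points are preserved by conjugation, negation and inversion. By Lemma~\ref{lem:sector}(a), applied to shifts of $x$ and $-x$, all zeros of $Z_x$ lie in $S\setminus\{0\}$.

The function $Z_x$ is entire and of exponential type. Hadamard's factorization theorem gives $\kappa_j(x)/(j-1)!=-\sum_\zeta\zeta^{-j}$ for $j\ge2$, where $\zeta$ ranges over its zeros with multiplicity. Hence every real combination of $\kappa_2,\dots,\kappa_k$ has the form
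\begin{equation}\label{eq:GP}
G_P(x):=-\sum_{j=2}^k\frac{p_j\,\kappa_j(x)}{(j-1)!}=2\sum_{\zeta:\ Z_x(\zeta)=0,\ \Im\zeta>0}\Re P(1/\zeta)
\end{equation}
for a real polynomial $P(u)=\sum_{j=2}^kp_ju^j$. The next lemma shows that control of $G_P$ up to scale $k^\gamma$ limits the growth of $P$ near the origin.

\begin{lemma}\label{lem:markov}
The following holds for all $k$ larger than a constant depending on $A$. If $|G_P(x)|\le1+\|x\|_\infty$ on $[-k^\gamma,0]^A$, then
\[
\max_{|u|\le2}|P(u)|\le C_AD,\qquad\text{where }D:=1+\max_{|u|\le1}|P(u)| .
\]
\end{lemma}
\noindent The proof is in Section~\ref{app:markov}.

Since $e_k$ is non-increasing, it suffices to rule out that $k^\gamma e_k\to0$ along a subsequence. Suppose that this happens. Evaluating at $x=0$ shows that a best approximation to $g$ has constant term at most $e_k$ in absolute value. Drop this term, call the remainder $G$, and pass to $x\mapsto k^\gamma G(x/k^\gamma)$. By homogeneity, this produces polynomials $P_k$ with
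\[
\sup_{x\in[-k^\gamma,0]^A}|G_{P_k}(x)-g(x)|\le2k^\gamma e_k\to0 .
\]
As $0\le g(x)\le\|x\|_\infty$ on this cube, Lemma~\ref{lem:markov} applies for large $k$. Let $D_k$ be the corresponding value of $D$.

By Montel's theorem, along a further subsequence, $P_k/D_k$ converges uniformly on the closed unit disc to an analytic function $P_\infty(u)=\sum_{j\ge2}p_j^\infty u^j$, and $1/D_k$ converges to some $\vartheta\in[0,1]$. By the definition of $D_k$,
\begin{equation}\label{eq:nontrivial}
\vartheta+\max_{|u|\le1}|P_\infty(u)|=1 .
\end{equation}
The coefficients of $P_k/D_k$ are at most one in absolute value. Fix $x=(0,-1,\dots,-1)$. The bound~\eqref{eq:cauchy} and dominated convergence give
\[
\vartheta\,y\,g(x)=\lim_k\frac{G_{P_k}(yx)}{D_k}=-\sum_{j\ge2}\frac{p_j^\infty\kappa_j(x)}{(j-1)!}\,y^j\qquad\text{for all }y\in(0,\tfrac12).
\]
Since $g(x)>0$, comparing coefficients shows that $\vartheta=0$, and that $p_j^\infty\kappa_j(x)=0$ for all $j\ge2$.

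It remains to check that none of these cumulants vanishes. Put $K=A-1\ge2$. For $j\ge2$, the number $\kappa_j(x)$ is the $j$-th derivative of $\log(K+e^z)$ at zero. With $y=e^z$, this derivative equals $N_j(y)/(K+y)^j$, where $N_j$ is the integer polynomial defined by
\[
N_2=Ky,\qquad N_{j+1}=y(K+y)N_j'-jyN_j .
\]
Induction gives $N_j\equiv(-1)^jKy^{j-1}\pmod{K^2}$, and so $N_j(1)\ne0$. We conclude that $P_\infty=0$ and $\vartheta=0$, which contradicts equation~\eqref{eq:nontrivial}. \qed

\subsection{Proof of Lemma~\ref{lem:markov}}\label{app:markov}

To extract a single value of $P$ from the sum~\eqref{eq:GP}, we show that every point in the upper half of $S$ is the lowest zero of some partition function, by a uniform margin.

\begin{lemma}\label{lem:lowest}
There is $\rho\in(0,1)$, depending only on $A$, with the following property. For each $\zeta\in S$ with $\Im\zeta>0$, there is $x\in[-2\pi/\Im\zeta,\,0]^A$ such that the zeros of $Z_x$ in the upper half-plane, listed with multiplicity, are $\zeta,\zeta_1,\zeta_2,\dots$, and $\Im\zeta_j\ge(j/\rho)\Im\zeta$ for all $j\ge1$.
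\end{lemma}

\begin{proof}
For $l\in[A-2]$ and $y\in[0,1]$, let
\[
f_{l,y}(z):=l+e^{-yz}+(A-1-l)e^{-z}.
\]
We claim that $f_{l,y}$ has no zero on the lines $\Im z\in2\pi\mathbb Z$, and exactly one zero, counted with multiplicity, between any two consecutive lines. For $y\in\{0,1\}$, the zeros are explicit. For $y\in(0,1)$, on these lines we have
\[
|e^{-yz}|\le\max\{1,e^{-\Re z}\}<|l+(A-1-l)e^{-z}| .
\]
The left side is also smaller than the right side whenever $|\Re z|$ is large. Rouch\'e's theorem on long rectangles proves the claim.

Let $z_0(l,y)$ be the zero with $0<\Im z<2\pi$. It is continuous in $y$ by Hurwitz's theorem. Since $f_{l,0}=f_{l+1,1}$, these zeros form a single compact path. The path runs from $\log(A-1)+i\pi$, which has argument $\omega$, to $-\log(A-1)+i\pi$, which has argument $\pi-\omega$. Let $2\pi\rho<2\pi$ be the largest imaginary part on it.

Given $\zeta$, choose $(l,y)$ such that $z_0=z_0(l,y)$ has the same argument as $\zeta$. Then $\lambda:=z_0/\zeta$ is positive and at most $2\pi\rho/\Im\zeta$. Let $x$ have $l$ entries equal to $0$, one entry equal to $-\lambda y$, and the rest equal to $-\lambda$. Then $AZ_x(z)=f_{l,y}(\lambda z)$. The lowest zero of this function in the upper half-plane is $\zeta$, and the others satisfy $\Im\zeta_j>2\pi j/\lambda\ge(j/\rho)\Im\zeta$.
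\end{proof}

We now prove Lemma~\ref{lem:markov} in three steps. Fix an integer $J\ge2$ such that $\sum_{j\ge1}(\rho/j)^J\le\frac12$, and put $X:=k^\gamma\sin(\omega)/(4\pi)$. Since $P$ has a double zero at the origin, we have $|P(u)|\le D|u|^2$ on the unit disc.

\paragraph{Step 1 (the real part on the sector):}
Define the finite quantity
\[
\Lambda:=\sup\big\{(\Im\zeta)^J\,|\Re P(1/\zeta)|\ :\ \zeta\in S,\ 2\pi k^{-\gamma}\le\Im\zeta\le1\big\}.
\]
Take $\zeta$ in this set, write $y=\Im\zeta$, and let $x\in[-k^\gamma,0]^A$ be given by Lemma~\ref{lem:lowest}. Equation~\eqref{eq:GP} and the hypothesis on $G_P$ give
\[
|\Re P(1/\zeta)|\le\frac12\Big(1+\frac{2\pi}y\Big)+\sum_{j\ge1}|\Re P(1/\zeta_j)| .
\]
Every $\zeta_j$ lies in $S$. If $\Im\zeta_j\le1$, then its term is at most $\Lambda(\rho/(jy))^J$. Otherwise $|1/\zeta_j|<1$, and its term is at most $D(jy)^{-2}$. Multiplying by $y^J$ and taking the supremum, we obtain $\Lambda\le4+\Lambda/2+2D$. Hence $\Lambda\le12D$.

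A nonzero $u\in S$ satisfies $|\Im(1/u)|\ge\sin(\omega)/|u|$, and $|\Im(1/u)|>1$ forces $|u|<1$. Using conjugation symmetry, we conclude that
\begin{equation}\label{eq:real}
|\Re P(u)|\le C_AD(1+|u|)^J\qquad\text{for all $u\in S$ with $|u|\le2X$.}
\end{equation}

\paragraph{Step 2 (the modulus on a shifted sector):}
Let $S':=\{u:|\Im u|\ge1+|\Re u|\tan\omega\}$. The disc of radius $\cos\omega$ around any point of $S'$ lies in $S$. We apply the interior gradient estimate to the harmonic function $\Re P$, whose gradient has norm $|P'|$. By the bound~\eqref{eq:real}, this gives $|P'(u)|\le C_AD(1+|u|)^J$ for $u\in S'$ with $|u|\le X$. Integrating along a segment from $\pm i$, where $|P|\le D$, we find that
\begin{equation}\label{eq:modulus}
|P(u)|\le C_AD(1+|u|)^{J+1}\qquad\text{for all $u\in S'$ with $|u|\le X$.}
\end{equation}
In particular, $|P|\le C_AD(1+k)^{J+1}$ on the segment $[-iX,iX]$.

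By the Bernstein--Walsh inequality~\cite{Wal35}, a polynomial of degree at most $k$ that is bounded by one on a diameter of a disc is bounded by $(1+\sqrt2)^k$ on the whole disc. Thus there is a constant $C_1>0$, depending only on $A$, such that
\begin{equation}\label{eq:crude}
|P(u)|\le De^{C_1k}\qquad\text{for all $|u|\le X$.}
\end{equation}

\paragraph{Step 3 (the gap between the sectors):}
Consider the region
\[
\Omega:=\{u:\ \Re u>0,\ |\Im u|<1+\Re u\tan\omega,\ |u+\cot\omega|<X\}.
\]
On its closure, we have $|u|\le X$ and $|\arg(u+\cot\omega)|\le\omega=\pi\gamma/2$. Hence the function
\[
v(u):=\Big(\frac{u+\cot\omega}{X}\Big)^{1/\gamma}
\]
satisfies $|v|\le1$ and $\Re v\ge0$ there. These two inequalities imply that $\Re(2v-v^2)\ge|v|^2$. Define
\[
\Theta(u):=\frac{P(u)}{(1+u)^{J+1}}\,\exp\big\{-C_1k\,(2v(u)-v(u)^2)\big\},
\]
which is analytic on a neighborhood of the closure of $\Omega$.

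The boundary of $\Omega$ has three kinds of pieces. On the segment $[-i,i]$, we have $|P|\le D$. The two slanted sides lie in $S'$, so the bound~\eqref{eq:modulus} applies, and $|1+u|\ge(1+|u|)/\sqrt2$. On the circular arc, $|v|=1$, so the exponential cancels the growth allowed by the bound~\eqref{eq:crude}. In all cases $|\Theta|\le C_AD$, and the maximum principle extends this bound to $\Omega$.

For $|u|\le2$, we have $k|v(u)|\le k\big((2+\cot\omega)/X\big)^{1/\gamma}\le C_A$, because $X$ is proportional to $k^\gamma$. Therefore $|P(u)|\le C_AD$ at all points of the closure of $\Omega$ with $|u|\le2$. For large $k$, the rest of the half-disc $\{|u|\le2,\ \Re u\ge0\}$ lies in $S'$, where the bound~\eqref{eq:modulus} applies. The same argument for $P(-u)$ handles the other half of the disc. \qed

\section{Proof of Corollary~\ref{cor:prop}}\label{app:cor}

\paragraph{Upper bounds:}
Let $k=\lceil\frac17\log(1/\nu)\rceil$ and $u=kK^{-1/\gamma}$, so that $e^{-u/2}\le\nu^{K^{-1/\gamma}/14}$. If $u<2$, then the first bound in~\eqref{eq:prop} follows from $\nu_M(KR)\le2$.

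Otherwise, fix $\theta\in\mathcal B(R)$ and $w\in\mathcal B(1)$. For each $(s,a,s')$, consider
\[
f(z)=r_h(s,a)+\sum_{a'}\sigma_{a'}\big(zQ_\theta(s',\cdot)\big)\,Q_w(s',a').
\]
By Lemma~\ref{lem:sector}(b), this function satisfies the hypothesis of Lemma~\ref{lem:ext} with $F=8A^2$. We apply that lemma with $\tau=K$ and average over $s'$. The rule $\Ext_K$ involves only policies in the ball of radius $R$, so we obtain
\[
\nu_M(KR)\le22^k\nu+16A^2u^7e^{-u}\le22\sqrt\nu+cA^2e^{-u/2}.
\]
This implies the first bound.

For the second bound, take $\theta=Rw$. By Proposition~\ref{prop:map}(b), we have
\[
\|\T_h^\star Q_w-\T_h^{\tilde\pi_\theta}Q_w\|_\infty\le\frac{6\log A}{RL}.
\]
The claim follows from the bound~\eqref{eq:closed} and $L\ge k^\gamma/(60e^2)$.

\paragraph{Lower bounds:}
Take any MDP from Section~\ref{app:class} with $H=4$ and $B=1/16$. For $w=(0,1)$, the backup $\T_2^\star Q_w$ takes the values $0$ and $-e_k/(2\sqrt2R)$ at pairs with identical features, where $k$ is now the order used in that construction. Proposition~\ref{prop:bernstein} gives
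\begin{equation}\label{eq:ebe}
\ebe(M)\ge\frac{c_A}{R\log^\gamma(1/\nu)} .
\end{equation}
Now let $\nu'=\nu^{CK^{-1/\gamma}}$, and suppose that $\nu_M(KR)\le\nu'$. For small $\nu$, the second bound in~\eqref{eq:prop} applies with radius $KR$ and error $\nu'$. It yields
\[
\ebe(M)\le22\sqrt{\nu'}+\frac{c\log A}{C^\gamma R\log^\gamma(1/\nu)} .
\]
If $C$ is large enough in terms of $A$, this contradicts the bound~\eqref{eq:ebe} for all sufficiently small $\nu$. \qed

\end{document}
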